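# Distance to total ill-posedness in linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear optimization problem with an arbitrary number of constraints is totally ill-posed when it is a limit of inconsistent problems and also a limit of solvable ones. Cánovas, López, Parra and Toledo gave sufficient conditions for this property, and Hantoute and López later characterized it. We compute how far a problem is from having it. For arbitrary norms, and without boundedness assumptions, we determine when the distance to total ill-posedness is finite and give an exact formula for it in terms of the nominal coefficients. We also prove that it always equals the larger of the distances to ill-posedness with respect to consistency and with respect to solvability. Under a compatibility condition on the norms, this gives the exact distance to ill-posedness with respect to solvability for every problem. The sufficient conditions mentioned above follow from the case of zero distance.

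**Key words.** Linear programming, semi-infinite programming, distance to ill-posedness.

**Mathematics Subject Classification:** 90C05, 90C31, 90C34, 65F22, 15A39.

## 1 Introduction

We study problems of the form

$$\pi:\quad \text{Inf } c'x\quad \text{s.t. } a_t'x\ge b_t,\ t\in T, \tag{1}$$

with $c,x,a_t\in\mathbb R^n$ and $b_t\in\mathbb R$, where the prime denotes transposition. The index set $T\neq\emptyset$ is fixed and carries no structure, so (1) covers both linear programming (LP) and linear semi-infinite programming. Put $p_t:=(a_t,b_t)$ and $\hat x:=(x,-1)$, regarded as columns of $\mathbb R^{n+1}$. The constraints then read $p_t'\hat x\ge0$.

Let $\Pi$ be the set of all problems (1). Its subsets $\Pi_c$, $\Pi_i$, $\Pi_b$ and $\Pi_s$ consist of the *consistent*, *inconsistent*, *bounded* (finite optimal value) and *solvable* problems, respectively. Objects attached to a problem $\pi_1$ carry the index 1. We fix arbitrary norms in $\mathbb R^n$ and $\mathbb R^{n+1}$ and measure perturbations by the extended distance

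$$\delta(\pi_1,\pi):=\max\Big\{\|c^1-c\|,\ \sup_{t\in T}\|p_t^1-p_t\|\Big\}.$$

The problems in the boundaries $bd(\Pi_c)$ and $bd(\Pi_s)$ are ill-posed with respect to consistency and solvability, respectively. Following [4], those in

$$\Pi_{tot}:=bd(\Pi_c)\cap bd(\Pi_s)$$

are called *totally ill-posed*.

Distances to ill-posedness underlie the condition numbers of Renegar [9]; see also [5]. In the present setting they were studied by Cánovas, López, Parra and Toledo. These authors computed $\delta(\pi,bd(\Pi_c))$ in [1]. In [2] they found an expression for $\delta(\pi,bd(\Pi_s))$ which is exact for solvable problems, but is only a lower bound for some unsolvable ones. In [3] they described $\Pi_{tot}$ through the set $cl(bd(\Pi_c)\cap\Pi_c)$, and the main results of [4], Theorems 2 and 3, are sufficient conditions for membership in this set. Hantoute and López [6] then obtained a geometric characterization of $\Pi_{tot}$ in terms of the nominal data, using a formula for the subdifferential of a support function.

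Thus it is known how to recognize a totally ill-posed problem. As far as we know, the distance to $\Pi_{tot}$ has not been computed, even for finite $T$. Our main results, proved in §3, are the following.

- Theorem 1 expresses $\delta(\pi,\Pi_{tot})$ and $\delta(\pi,bd(\Pi_c)\cap\Pi_c)$ exactly in terms of the coefficients of $\pi$, whenever these distances are finite.
- Theorem 2 shows that every $\pi\in\Pi$ satisfies
$$\delta\big(\pi,bd(\Pi_c)\cap bd(\Pi_s)\big)=\max\{\delta(\pi,bd(\Pi_c)),\ \delta(\pi,bd(\Pi_s))\}.$$
- Theorem 3 gives, for compatible norms (for example, the same $\ell_p$ norm in both spaces), the exact value of $\delta(\pi,bd(\Pi_s))$, including the cases in which [2] provides only bounds.

In §4 we specialize to distance zero and derive the theorems of [4]. The examples in §5 show that the convex sets used in [1–4] do not determine the distance to $\Pi_{tot}$, and that the estimate they suggest in LP can be too small by an arbitrarily large factor.

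## 2 Preliminaries

We write $int$, $ri$, $cl$, $bd$ and $ext$ for interior, relative interior, closure, boundary and exterior. The convex hull of $X$ is $conv(X)$, and $cone(X)$ is its convex conical hull, origin included. We put $X^o:=\{y\mid y'x\ge0\text{ for all }x\in X\}$, and $X^\perp$ is the orthogonal complement. The recession cone of a closed convex set $X$ is $O^+(X)$. The dual norm is $\|\cdot\|_*$, and $d$ denotes distance in norm, with $d(x,\emptyset)=+\infty$. Finally, $[s]_+:=\max\{s,0\}$, and $\mathbb R_+^{(T)}$ is the set of finitely supported functions $T\to\mathbb R_+$.

To a problem $\pi$ we attach the sets

$$P:=\{p_t,\ t\in T\},\qquad C:=conv(P),\qquad H:=C+\mathbb R_+(0_n,-1),$$

$$M:=cone\{a_t,\ t\in T\},\qquad Z^{+}:=conv\{a_t,\ t\in T;\ c\},\qquad Z^{-}:=conv\{a_t,\ t\in T;\ -c\}.$$

Let $\Pi_\infty:=\{\pi\mid\delta(\pi,bd(\Pi_c))=+\infty\}$. We need three known facts, all of which are recalled in [4, §§1–2].

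**Proposition 1**

(i) *Let $\pi\notin\Pi_\infty$. Then $\pi$ belongs to $int(\Pi_i)$, $int(\Pi_c)$ or $bd(\Pi_c)$ according as $0_{n+1}$ belongs to $int(H)$, $ext(H)$ or $bd(H)$. Moreover, $\delta(\pi,bd(\Pi_c))=d(0_{n+1},bd(H))$.*

(ii) *$cl(\Pi_b)=cl(\Pi_s)$ and $bd(\Pi_b)=bd(\Pi_s)$.*

(iii) *A problem $\pi\in bd(\Pi_c)$ belongs to $\Pi_{tot}$ if and only if $\pi\in cl(bd(\Pi_c)\cap\Pi_c)$ or $0_n\in bd(Z^+)$.*

**Proof.** See [1, Theorems 4–6] for (i), and [3, Theorems 1 and 3] for (ii) and (iii). ■

Since $\Pi_s\subset\Pi_c$, part (ii) gives

$$\Pi_{tot}=cl(\Pi_i)\cap cl(\Pi_s)=cl(\Pi_i)\cap cl(\Pi_b). \tag{2}$$

Unbounded coefficients will be handled through the convex set $D$ and the closed convex cone $R$ defined by

$$D:=\Big\{y\in\mathbb R^n\ \Big|\ \inf_{t\in T}p_t'\hat y>-\infty\Big\},\qquad R:=\{r\in\mathbb R^{n+1}\mid r'\hat y\ge0\text{ for all }y\in D\}.$$

For finite $T$, one has $D=\mathbb R^n$ and $R=\mathbb R_+(0_n,-1)$. The next lemma is elementary; compare [1] for part (ii).

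**Lemma 1**

(i) *If $\delta(\pi_1,\pi)<+\infty$, then $D_1=D$ and $R_1=R$.*

(ii) *$\pi\notin\Pi_\infty$ if and only if $D\ne\emptyset$. In that case $\delta(\pi,bd(\Pi_c)\cap\Pi_c)$ is finite, and hence so is $\delta(\pi,\Pi_{tot})$.*

(iii) *If $D\neq\emptyset$, then $R=O^+(cl(H))$.*

**Proof.** (i) This follows from $|(p_t^1-p_t)'\hat y|\le\delta(\pi_1,\pi)\|\hat y\|_*$.

(ii) If $D=\emptyset$, the problems at finite distance from $\pi$ form an open set of inconsistent problems, so $\pi\in\Pi_\infty$. If $y\in D$, subtract a constant from all the $b_t$ to make $y$ feasible, and then replace one constraint by $0_n'x\ge0$. The resulting problem is at finite distance from $\pi$. It lies in $bd(\Pi_c)\cap\Pi_c$, which is contained in $\Pi_{tot}$ by Proposition 1(iii).

(iii) Let $B:=\{w\mid\inf_{h\in H}h'w>-\infty\}$. By [10, Corollary 14.2.1], $O^+(cl(H))=B^o$. Every $w\in B$ has $w_{n+1}\le0$, and the elements of $B$ with $w_{n+1}<0$ are the positive multiples of the vectors $\hat y$, $y\in D$. They are dense in $B$, because $w+\theta\hat y\in B$ whenever $w\in B$, $y\in D$ and $\theta>0$. Hence $B^o=R$. ■

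## 3 Distance to total ill-posedness

Let $U:=\{z\in\mathbb R^{n+1}\mid\|z\|_*=1,\ z_{n+1}\le0\}$. Denote by $U_-$ and $U_0$ the parts of $U$ on which $z_{n+1}<0$ and $z_{n+1}=0$, respectively. The elements of $U_-$ are the vectors

$$z_x:=\hat x/\|\hat x\|_*,\qquad x\in\mathbb R^n,$$

while those of $U_0$ represent directions of $\mathbb R^n$.

**Definition 1** *Let $\pi\notin\Pi_\infty$. For $z\in U$ and $y\in D$, put $G(z,y):=\{p\in\mathbb R^{n+1}\mid p'z=0,\ p'\hat y\le0\}$. Define*

$$\alpha(z):=\sup_{t\in T}\,[-p_t'z]_+,\qquad \beta(z):=\sup_{y\in D}\ \inf_{t\in T}\ d(p_t,G(z,y)),$$

$$\gamma(z):=\begin{cases}0,&\text{if } z\in U_-,\\ [-c'u]_+/\|u\|_*,&\text{if } z=(u,0)\in U_0,\end{cases}$$

*and*

$$\Delta(\pi):=\inf_{z\in U}\max\{\alpha(z),\beta(z),\gamma(z)\}.$$

These quantities involve only the coefficients of $\pi$. For the Euclidean norm,

$$d(p_t,G(z,y))^2=(p_t'z)^2+[p_t'w]_+^2,$$

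where $w$ is the normalized orthogonal projection of $\hat y$ onto $z^\perp$ (and $w=0_{n+1}$ if this projection vanishes). If in addition $T$ is finite, then

$$\beta(z)^2=\max_w\ \min_{t\in T}\big\{(p_t'z)^2+[p_t'w]_+^2\big\}.$$

Here $w$ runs over the unit vectors orthogonal to $z$, with the restriction $w_{n+1}\le0$ when $z\in U_0$.

**Theorem 1** *Let $\pi\notin\Pi_\infty$. Then*

$$\delta(\pi,bd(\Pi_c)\cap\Pi_c)=\inf_{z\in U_-}\max\{\alpha(z),\beta(z)\} \tag{3}$$

*and*

$$\delta(\pi,\Pi_{tot})=\Delta(\pi). \tag{4}$$

For $\pi\in\Pi_\infty$ both distances are infinite. To prove the theorem, we compute the distance from $\pi$ to each of the sets

$$\Pi(z):=\{\pi_1\in\Pi\mid (p_t^1)'z\ge0\text{ for all }t\in T,\ \ 0_{n+1}\in cl(H_1)\},\qquad z\in U.$$

The first lemma uses a device from the proofs in [4]: violated constraints are pushed onto a hyperplane.

**Lemma 2** *Let $\pi\notin\Pi_\infty$ and $z\in U$. Let $J\subset T$ be finite and non-empty, and let $q_t\in z^\perp$, $t\in J$, satisfy $0_{n+1}\in conv\{q_t,\ t\in J\}+R$. Then*

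$$\delta(\pi,\Pi(z))\le\max\Big\{\alpha(z),\ \max_{t\in J}\|q_t-p_t\|\Big\}.$$

**Proof.** We may assume $\alpha(z)<+\infty$. Choose $v$ with $\|v\|=v'z=1$. Define $\pi_1$ by $c^1:=c$ and

$$p_t^1:=\begin{cases}q_t,&\text{if }t\in J,\\ p_t+[-p_t'z]_+\,v,&\text{if }t\notin J.\end{cases}$$

Then $(p_t^1)'z\ge0$ for all $t$, and $\delta(\pi_1,\pi)$ obeys the stated bound. By Lemma 1, $0_{n+1}\in C_1+R=C_1+R_1\subset cl(H_1)$. Thus $\pi_1\in\Pi(z)$. ■

**Lemma 3** *Let $\pi\notin\Pi_\infty$, $z\in U$ and $\varepsilon>\beta(z)$. There exist a finite non-empty set $J\subset T$ and vectors $q_t\in z^\perp$ with $\|q_t-p_t\|\le\varepsilon$, $t\in J$, such that*

$$0_{n+1}\in conv\{q_t,\ t\in J\}+(R\cap z^\perp).$$

**Proof.** Fix $\varepsilon_0$ with $\beta(z)<\varepsilon_0<\varepsilon$, and put

$$Q_t:=\{q\in z^\perp\mid\|q-p_t\|\le\varepsilon_0\},\qquad Q:=conv\Big(\bigcup_{t\in T}Q_t\Big).$$

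Let $y\in D$. By the definition of $\beta$, some $Q_t$ meets $G(z,y)$. Hence $Q\ne\emptyset$ and $\inf_{q\in Q}q'\hat y\le0$. This infimum is finite, since every point of $Q$ is within $\varepsilon_0$ of $C$.

Consider the convex cone $E:=\{\lambda\hat y+\nu z\mid y\in D,\ \lambda>0,\ \nu\in\mathbb R\}$, whose dual cone is $E^o=R\cap z^\perp$. As $Q\subset z^\perp$, we have

$$-\infty<\inf_{q\in Q}q'w\le0\quad\text{for all }w\in E. \tag{5}$$

We claim that $0_{n+1}\in cl(Q+E^o)$. Otherwise there are $w$ and $\eta>0$ with $(q+r)'w\ge\eta$ for all $q\in Q$ and $r\in E^o$. Then $w\in E^{oo}=cl(E)$ and $\inf_Q q'w\ge\eta$. Take $w^0\in ri(E)$. For $0<\theta\le1$, the vector $w^\theta:=(1-\theta)w+\theta w^0$ belongs to $E$, and

$$\inf_{q\in Q}q'w^\theta\ge(1-\theta)\eta+\theta\inf_{q\in Q}q'w^0.$$

By the first inequality in (5), this is positive for small $\theta$. That contradicts the second inequality and proves the claim.

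Choose $e\in Q+E^o$ with $\|e\|\le\varepsilon-\varepsilon_0$, and note that $e\in z^\perp$. Each $Q_t$ is convex, so we can write

$$e=\sum_{t\in J}\lambda_t\bar q_t+r,$$

with $J$ finite, one point $\bar q_t\in Q_t$ for each $t\in J$, convex weights $\lambda_t$, and $r\in R\cap z^\perp$. The vectors $q_t:=\bar q_t-e$ have the required properties. ■

**Proposition 2** *If $\pi\notin\Pi_\infty$ and $z\in U$, then $\delta(\pi,\Pi(z))=\max\{\alpha(z),\beta(z)\}$.*

**Proof.** Lemmas 2 and 3 give the inequality "$\le$".

For the opposite inequality, let $\pi_1\in\Pi(z)$ with $\varepsilon:=\delta(\pi_1,\pi)<+\infty$. Then $p_t'z\ge(p^1_t)'z-\varepsilon\ge-\varepsilon$ for all $t$, so $\alpha(z)\le\varepsilon$.

Fix $y\in D=D_1$ and put $m:=\inf_t(p_t^1)'\hat y\in\mathbb R$. For $k\in\mathbb N$, the vector $kz+\hat y$ has negative last coordinate. The linear form it defines therefore has the same infimum on $P_1$ as on $cl(H_1)$. This infimum is at most $0$, because $0_{n+1}\in cl(H_1)$. Choose $t_k$ with

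$$k\,(p_{t_k}^1)'z+(p^1_{t_k})'\hat y\le\frac1k.$$

It follows that

$$(p^1_{t_k})'\hat y\le\frac1k,\qquad 0\le(p_{t_k}^1)'z\le\frac1k\Big(\frac1k-m\Big).$$

Hoffman's error bound [8], applied to the polyhedral cone $G(z,y)$, provides a constant $\kappa$ such that

$$d(p,G(z,y))\le\kappa\big(|p'z|+[p'\hat y]_+\big)\quad\text{for all }p\in\mathbb R^{n+1}.$$

Hence $d(p^1_{t_k},G(z,y))\to0$, and so $\inf_t d(p_t,G(z,y))\le\varepsilon$. Since $y\in D$ was arbitrary, $\beta(z)\le\varepsilon$. ■

**Proof of Theorem 1.** Only problems $\pi_1$ at finite distance from $\pi$ matter. By Lemma 1, none of them is in $\Pi_\infty$.

The origin lies in $bd(H_1)$ exactly when it lies in $cl(H_1)$ and some non-zero linear form is non-negative on $H_1$. The last coordinate of such a form is non-positive. So, by Proposition 1(i), $\pi_1\in bd(\Pi_c)$ if and only if $\pi_1\in\Pi(z)$ for some $z\in U$. Moreover, $x$ is feasible for $\pi_1$ exactly when $(p_t^1)'z_x\ge0$ for all $t$. Therefore

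$$bd(\Pi_c)\cap\Pi_c=\bigcup_{z\in U_-}\Pi(z), \tag{6}$$

and (3) follows from Proposition 2.

Now let $\Pi_+:=\{\pi_1\in bd(\Pi_c)\mid0_n\in bd(Z_1^+)\}$. We claim that, for $\pi_1\notin\Pi_\infty$,

$$\pi_1\in\Pi_+\iff\pi_1\in\Pi(z)\text{ and }(c^1)'u\ge0\text{ for some }z=(u,0)\in U_0. \tag{7}$$

If $\pi_1\in\Pi_+$, then $0_{n+1}\in cl(H_1)$, and a hyperplane supporting $Z_1^+$ at $0_n$ provides $u$. Conversely, suppose that the right-hand side holds. Then $\pi_1\in bd(\Pi_c)$, and projecting $0_{n+1}\in cl(H_1)$ onto $\mathbb R^n$ gives $0_n\in cl(Z_1^+)$. As $u\neq0_n$ is non-negative on $Z_1^+$, we get $0_n\in bd(Z_1^+)$.

For fixed $z$, the first condition on the right of (7) concerns only the constraints, and the second only the objective. The distance from $c$ to the halfspace $\{c^1\mid(c^1)'u\ge0\}$ is $\gamma(z)$. Proposition 2 thus yields

$$\delta(\pi,\Pi_+)=\inf_{z\in U_0}\max\{\alpha(z),\beta(z),\gamma(z)\}.$$

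By Proposition 1(iii), $\Pi_{tot}=cl(bd(\Pi_c)\cap\Pi_c)\cup\Pi_+$. Combining the last equality with (3) gives (4). ■

The distance to an intersection of two sets can be much larger than the distances to both of them. The next theorem shows that this never happens for the two boundaries that define $\Pi_{tot}$. The proof joins a bounded problem to an inconsistent one by a path along which the dual problem stays feasible before the endpoint. To achieve this, each constraint moves at its own speed.

**Theorem 2** *For every $\pi\in\Pi$,*

$$\delta(\pi,\Pi_{tot})=\max\{\delta(\pi,bd(\Pi_c)),\delta(\pi,bd(\Pi_s))\}=\max\{\delta(\pi,\Pi_i),\delta(\pi,\Pi_s)\}.$$

**Proof.** By inclusion of sets, each expression is at least as large as the next one. So it suffices to take a real number $\varepsilon$ larger than the last expression and find a point of $\Pi_{tot}$ in the open ball $\mathcal B:=\{\tilde\pi\mid\delta(\tilde\pi,\pi)<\varepsilon\}$. Choose $\pi_1\in\Pi_s\cap\mathcal B$ and $\pi_2\in\Pi_i\cap\mathcal B$.

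*Step 1: adjusting the endpoints.* We have $c^1\in cl(M_1)$. Otherwise some $u\in M_1^o$ would satisfy $(c^1)'u<0$, and $\pi_1$ would be unbounded. After a small change of $c^1$ that keeps $\pi_1$ in $\mathcal B$, we may assume that

$$c^1=\sum_t\lambda_ta_t^1,\qquad\lambda\in\mathbb R_+^{(T)}.$$

The modified $\pi_1$ is bounded, as is every consistent problem whose objective vector lies in its cone $M$.

By Lemma 1, $\pi_2\notin\Pi_\infty$, so Proposition 1(i) gives $0_{n+1}\in cl(H_2)$. Hence there are arbitrarily small vectors $h=\sum_t\mu_tp_t^2-(0_n,\rho)$ with $\mu\in\mathbb R_+^{(T)}$, $\sum_t\mu_t=1$ and $\rho>0$. Subtract such an $h$ from all the $p_t^2$, keeping $\pi_2$ in $\mathcal B$. We may then assume that

$$\sum_t\mu_tp_t^2=(0_n,\rho),\qquad\rho>0. \tag{8}$$

*Step 2: the path.* For $\theta\in[-1,1]$, define $\omega_t(\theta)\in[0,1]$ by

$$\omega_t(\theta):=\begin{cases}0,&\text{if }\mu_t=0,\\ \min\{1+\theta,1\},&\text{if }\mu_t>0,\ \lambda_t=0,\\[2pt] \dfrac{[\theta]_+\mu_t}{(1-[\theta]_+)\lambda_t+[\theta]_+\mu_t},&\text{if }\mu_t>0,\ \lambda_t>0.\end{cases}$$

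Let $\pi(\theta)$ have objective vector $c^1$ and coefficient vectors

$$p_t(\theta)=(a_t(\theta),b_t(\theta)):=(1-\omega_t(\theta))\,p_t^1+\omega_t(\theta)\,p_t^2.$$

Only finitely many constraints move, so the path is continuous. By convexity of the norm, $\delta(\pi(\theta),\pi)\le\max\{\delta(\pi_1,\pi),\delta(\pi_2,\pi)\}$, so the path stays in $\mathcal B$. It starts at $\pi(-1)=\pi_1$. Its endpoint $\pi(1)$ is inconsistent by (8), since $p_t(1)=p_t^2$ whenever $\mu_t>0$.

For $\theta\le0$, the constraints with $\lambda_t>0$ have not moved, so $c^1=\sum_t\lambda_ta_t(\theta)$. For $0\le\theta<1$ and every $t$,

$$\big((1-\theta)\lambda_t+\theta\mu_t\big)\,p_t(\theta)=(1-\theta)\lambda_tp_t^1+\theta\mu_tp_t^2.$$

Summing the first $n$ coordinates over $t$ and using (8), we obtain

$$\sum_t\big((1-\theta)\lambda_t+\theta\mu_t\big)\,a_t(\theta)=(1-\theta)\,c^1.$$

Thus, for every $\theta<1$, the problem $\pi(\theta)$ is bounded if it is consistent.

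*Step 3: conclusion.* Let $\theta^*:=\inf\{\theta\mid\pi(\theta)\in\Pi_i\}$. Then $\pi(\theta^*)\in cl(\Pi_i)$. If $\theta^*=-1$, then $\pi(\theta^*)=\pi_1\in\Pi_b$. Otherwise $\pi(\theta^*)$ is the limit of the bounded problems $\pi(\theta)$ as $\theta\uparrow\theta^*$. In both cases (2) gives $\pi(\theta^*)\in\Pi_{tot}\cap\mathcal B$. ■

**Corollary 1**

(i) *If $\pi\in cl(\Pi_s)$, then $\delta(\pi,\Pi_{tot})=d(0_{n+1},bd(H))$.*

(ii) *If $\pi\in cl(\Pi_i)\setminus\Pi_\infty$, then $\delta(\pi,\Pi_s)=\Delta(\pi)$.*

**Proof.** (i) Here $\pi\notin\Pi_\infty$ by Lemma 1. Theorem 2 gives

$$\delta(\pi,\Pi_{tot})=\delta(\pi,\Pi_i)\le\delta(\pi,bd(\Pi_c))\le\delta(\pi,\Pi_{tot}),$$

and Proposition 1(i) applies. Part (ii) follows from Theorems 1 and 2, since $\delta(\pi,\Pi_i)=0$. ■

We can now complete the computation of the distance to $bd(\Pi_s)$. In the following theorem, the first case and the lower bound (10) go back to [2], and the criterion (9) to [3]. We include their short proofs. The contribution is the exact value throughout the second case.

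**Theorem 3** *Assume that $\|a\|=\|(a,0)\|\le\|(a,b)\|$ for all $a\in\mathbb R^n$ and $b\in\mathbb R$. Let $\pi\notin\Pi_\infty$, and put $d_H:=d(0_{n+1},bd(H))$ and $d_Z:=d(0_n,bd(Z^-))$. Then*

$$\delta(\pi,bd(\Pi_s))=\begin{cases}d_Z,&\text{if }d_Z<d_H,\\ \Delta(\pi),&\text{if }d_Z\ge d_H.\end{cases}$$

*For $\pi\in\Pi_\infty$ this distance is $+\infty$.*

**Proof.** The last assertion follows from Lemma 1. For any problem $\pi_1$, let

$$s(\pi_1):=\sup_{\|u\|_*=1}\ \inf_{\zeta\in Z_1^-}\zeta'u.$$

This is the signed distance from $0_n$ to $bd(Z_1^-)$, taken negative (possibly $-\infty$) when $0_n\in int(Z_1^-)$. By the assumption on the norms, $s(\pi_2)\le s(\pi_1)+\delta(\pi_1,\pi_2)$ whenever this distance is finite. Also, replacing $c^1$ by $c^1+e$ and every $a_t^1$ by $a_t^1-e$ is a perturbation of size $\|e\|$ that translates $Z_1^-$ by $-e$.

We first check that

$$\text{for }\pi_1\in int(\Pi_c):\qquad\pi_1\in bd(\Pi_s)\iff0_n\in bd(Z_1^-). \tag{9}$$

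If $s(\pi_1)>0$, some $u\in M_1^o$ has $(c^1)'u<0$, so $\pi_1$ is unbounded. If $0_n\in ri(Z_1^-)$, which holds in particular when $s(\pi_1)<0$, then $\theta c^1\in Z_1^-$ for some $\theta>0$. This gives $c^1\in M_1$, so $\pi_1$ is bounded. The conditions $s>0$ and $s<0$ persist under small perturbations. If $s(\pi_1)=0$, arbitrarily small translations put the origin in $ext(Z_1^-)$, and others put it in $ri(Z_1^-)$. Together with Proposition 1(ii), this proves (9).

If $\delta(\pi_1,\pi)<\min\{d_H,d_Z\}$, then $\pi_1\in int(\Pi_c)\cup int(\Pi_i)$ and $s(\pi_1)\ne0$. By (9), $\pi_1\notin bd(\Pi_s)$. Hence

$$\delta(\pi,bd(\Pi_s))\ge\min\{d_H,d_Z\}. \tag{10}$$

Suppose that $d_Z\ge d_H$. Then (10) says that $\delta(\pi,bd(\Pi_s))\ge\delta(\pi,bd(\Pi_c))$. Theorems 2 and 1 give $\delta(\pi,bd(\Pi_s))=\Delta(\pi)$.

Suppose that $d_Z<d_H$. A translation of size $d_Z$ produces a problem $\pi_1\notin bd(\Pi_c)$ with $0_n\in bd(Z_1^-)$. Some $u\ne0_n$ is non-negative on $Z_1^-$, and then $(u,0)$ is non-negative on $H_1$. Thus $0_{n+1}\notin int(H_1)$, and Proposition 1(i) forces $\pi_1\in int(\Pi_c)$. By (9), $\pi_1\in bd(\Pi_s)$, so equality holds in (10). ■

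## 4 Necessary and sufficient conditions for $\pi\in cl(bd(\Pi_c)\cap\Pi_c)$

This section describes when the distance (3) vanishes, in a form directly comparable with [4]. Combining almost active constraints with a recession term, as in Theorem 4(ii) below, is an idea from the subdifferential formulas of [6] and [7]. We claim no priority for characterizing total ill-posedness, and we have not been able to compare the statements of this section with those of [6] in detail.

**Definition 2** *Let $\pi\notin\Pi_\infty$. For $\varepsilon>0$ and $x\in D$, put*

$$F(\varepsilon):=\{y\in\mathbb R^n\mid\alpha(z_y)\le\varepsilon\},\qquad T(x,\varepsilon):=\{t\in T\mid p_t'z_x\le\varepsilon\},\qquad R(x):=R\cap\hat x^\perp.$$

*Let $L:=R\cap(-R)$ and $\widehat C:=conv(cl(P+L))$. Let $W$ be the set of all limits*

$$w=\lim_k\Big(\sum_t\lambda_t^kp_t+r^k\Big), \tag{11}$$

*where $\varepsilon_k\to0$, $x^k\in F(\varepsilon_k)$, $r^k\in R(x^k)$, the function $\lambda^k\in\mathbb R_+^{(T)}$ is supported in $T(x^k,\varepsilon_k)$, and $\sum_t\lambda_t^k\to0$.*

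Note that $F(\varepsilon)\subset D$, and that $L\subset R(x)$ for every $x\in D$. The set $W$ is stable under multiplication by positive scalars. Any limit (11) with $r^k\in R$ and $\sum_t\lambda^k_t\to0$ belongs to $R$, as one sees by multiplying by $\hat y$ for $y\in D$. In particular, $W\subset R$.

**Lemma 4** *Let $\pi\notin\Pi_\infty$. Let $T_k\subset T$, $q^k\in conv\{p_t,\ t\in T_k\}$ and $r^k\in R$ satisfy $q^k+r^k\to0_{n+1}$. Along a subsequence, there are $l^k\in L$ and $\lambda^k\in\mathbb R_+^{(T)}$ supported in $T_k$ such that*

$$\sum_t\lambda_t^k\to0\qquad\text{and}\qquad\sum_t\lambda_t^kp_t+r^k+l^k\to w\in R\cap(-\widehat C).$$

**Proof.** Fix $y\in ri(D)$. If $r\in R$ and $r'\hat y\le0$, the affine function $x\mapsto r'\hat x$ is non-negative on $D$ and vanishes at $y$. It then vanishes on $D$, so $r\in L$. By Lemma 1(iii), the closed convex sets

$$K_m:=\{h\in cl(H)\cap L^\perp\mid h'\hat y\le m\},\qquad m\in\mathbb R,$$

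are therefore empty or have no non-zero recession direction. Hence they are compact.

By Carathéodory's theorem, write $q^k=\sum_{i=1}^{n+2}\mu_i^kp_{t(i,k)}$ as a convex combination with $t(i,k)\in T_k$. We may assume that $\mu_i^k\to\mu_i$. Put $I:=\{i\mid\mu_i>0\}$.

The numbers $\mu_i^kp_{t(i,k)}'\hat y$ and $(r^k)'\hat y$ are bounded below, and their sum tends to $0$. So they are all bounded. For $i\in I$, let $\tilde p_i^k\in P+L\subset cl(H)$ be the orthogonal projection of $p_{t(i,k)}$ onto $L^\perp$. Since $\hat y\in L^\perp$, these projections lie in a single $K_m$. Along a subsequence, $\tilde p_i^k\to q_i\in cl(P+L)$.

With $l^k:=\sum_{i\in I}\mu_i^k(p_{t(i,k)}-\tilde p_i^k)\in L$, we get

$$\sum_{i\notin I}\mu_i^kp_{t(i,k)}+r^k+l^k\ \to\ w:=-\sum_{i\in I}\mu_iq_i\in-\widehat C.$$

Since $\sum_{i\notin I}\mu_i^k\to0$, we also have $w\in R$. ■

**Theorem 4** *For $\pi\notin\Pi_\infty$, the following statements are equivalent:*

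(i) *$\pi\in cl(bd(\Pi_c)\cap\Pi_c)$;*

(ii) *for every $\varepsilon>0$ there is $x\in F(\varepsilon)$ such that $conv\{p_t,\ t\in T(x,\varepsilon)\}+R(x)$ contains a vector of norm at most $\varepsilon$;*

(iii) *$0_{n+1}\in\widehat C+W$.*

**Proof.** (i)⇒(ii). By (3), some $x$ satisfies $\max\{\alpha(z_x),\beta(z_x)\}<\varepsilon$. Lemma 3 gives $0_{n+1}=\sum_{t\in J}\lambda_tq_t+r$, with convex weights $\lambda_t$, $r\in R(x)$, $q_t'z_x=0$ and $\|q_t-p_t\|\le\varepsilon$. Then $J\subset T(x,\varepsilon)$ and $\|\sum_{t\in J}\lambda_tp_t+r\|\le\varepsilon$.

(ii)⇒(i). Let $e=\sum_{t\in J}\lambda_tp_t+r$ be the vector given by (ii), and choose $v$ with $\|v\|=v'z_x=1$. For $t\in J$, put

$$q_t:=p_t-e-\big((p_t-e)'z_x\big)v\in z_x^\perp.$$

Then $\sum_{t\in J}\lambda_tq_t=-r$. Since $|p_t'z_x|\le\varepsilon$ on $J$, we also have $\|q_t-p_t\|\le3\varepsilon$. Lemma 2 and (6) give $\delta(\pi,bd(\Pi_c)\cap\Pi_c)\le3\varepsilon$.

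(ii)⇒(iii). Apply (ii) with $\varepsilon=1/k$ to obtain points $x^k$, and then Lemma 4 with $T_k=T(x^k,1/k)$. As $r^k+l^k\in R(x^k)$, the resulting vector $w\in-\widehat C$ lies in $W$.

(iii)⇒(ii). Let $w$ be as in (11), and let $-w=\sum_i\mu_iq_i$ be a convex combination with $\mu_i>0$ and $q_i\in cl(P+L)$. We may assume that $z_{x^k}\to z\in U$. Then $z$ is non-negative on $P$ and vanishes on $L$, so $q_i'z\ge0$. Moreover,

$$\Big|\Big(\sum_t\lambda_t^kp_t+r^k\Big)'z_{x^k}\Big|\le\varepsilon_k\sum_t\lambda_t^k\to0.$$

Thus $w'z=0$, and therefore $q_i'z=0$ for every $i$.

Given $\varepsilon>0$, choose $t_i\in T$ and $l_i\in L$ with $\|p_{t_i}+l_i-q_i\|\le\varepsilon/2$. Then $p_{t_i}'z\le\varepsilon/2$. For large $k$ we have $\varepsilon_k\le\varepsilon$ and $t_i\in T(x^k,\varepsilon)$ for all $i$, and the vector

$$\Big(1+\sum_t\lambda_t^k\Big)^{-1}\Big(\sum_i\mu_i(p_{t_i}+l_i)+\sum_t\lambda_t^kp_t+r^k\Big)$$

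has norm at most $\varepsilon$. It belongs to the set in (ii) with $x=x^k$. ■

**Corollary 2** *Let $\pi\in bd(\Pi_c)$. Suppose that there are $y\in\mathbb R^n$, $u\in M^o$ and $\mu\ge0$ such that $y+u\in D$ and*

$$0_{n+1}\in cl\big(conv\{p_t\mid |a_t'y-b_t|\le\mu\}\big).$$

*Then $\pi\in cl(bd(\Pi_c)\cap\Pi_c)$.*

**Proof.** We may assume that $\pi\in\Pi_i$. Then $\pi\in\Pi(z)$ for some $z\in U_0$, so $M^o\ne\{0_n\}$. Since $D+M^o\subset D$, we may also assume that $u\ne0_n$.

Apply Lemma 4 with $T_k=\{t\mid|p_t'\hat y|\le\mu\}$ and $r^k=0_{n+1}$. It gives a vector $w\in R\cap(-\widehat C)$ which is the limit of $\sum_t\lambda_t^kp_t+l^k$.

The form $(u,0)$ is non-negative on $H$. Hence it is non-negative on $R$, zero on $L$ and non-negative on $\widehat C$. Thus $w'(u,0)=0$. The form $\hat y$ also vanishes on $L$, because $y+u\in D$. Therefore $|w'\hat y|\le\lim_k\mu\sum_t\lambda_t^k=0$.

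Put $x^k:=y+ku\in D$ for $k\ge1$. We have shown that $w\in R(x^k)$. Moreover, $p_t'\hat x^k\ge p_t'\hat x^1$ for all $t$, and $\|\hat x^k\|_*\to\infty$. So $\alpha(z_{x^k})\to0$. Hence $w\in W$, and Theorem 4 applies. ■

This corollary contains both main theorems of [4]. Theorem 2 there assumes that the origin is a boundary point of the convex hull of a bounded part of $P$, and then any $y\in D$ works with $u=0_n$. Theorem 3 there follows by taking $y=0_n$.

When only the right-hand sides may be unbounded, $W$ can be computed explicitly.

**Corollary 3** *Let $\pi\in bd(\Pi_c)$ with $\{a_t,\ t\in T\}$ bounded. Then $\pi$ is totally ill-posed if and only if at least one of the following conditions holds:*

(a) *$0_n\in bd(Z^+)$;*

(b) *$0_{n+1}\in conv(cl(P))$;*

(c) *there are indices $t_k$ with $b_{t_k}\to-\infty$ and $a_{t_k}\to\bar a\in bd(M)$.*

**Proof.** Since $D\ne\emptyset$ and the $a_t$ are bounded, we have $\sup_tb_t<+\infty$ and $D=\mathbb R^n$. Hence $R=\mathbb R_+(0_n,-1)$ and $L=R(x)=\{0_{n+1}\}$ for all $x$.

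As $\pi\in cl(\Pi_c)$, every $F(\varepsilon)$ is non-empty, so $0_{n+1}\in W$. Thus $W$ is either $\{0_{n+1}\}$ or $R$. Lemma 4, applied to $0_{n+1}\in cl(H)$, gives $0_{n+1}\in\widehat C+R$. So Theorem 4(iii) holds exactly when (b) holds or $W=R$. By Proposition 1(iii), it remains to show that $W=R$ is equivalent to (c).

Suppose that $w=(0_n,-1)$ has the form (11). Then $\sum_t\lambda_t^kb_t\to-1$ while $\sum_t\lambda_t^k\to0$. So there are $t_k\in T(x^k,\varepsilon_k)$ with $b_{t_k}\to-\infty$. Along a subsequence, $a_{t_k}\to\bar a\in cl(M)$ and $z_{x^k}=(u^k,-\tau_k)\to(u,-\tau)$, with $\tau_k>0$. From

$$a_{t_k}'u^k-\tau_kb_{t_k}\le\varepsilon_k$$

we get $\tau=0$ and $\bar a'u\le0$. Since $x^k\in F(\varepsilon_k)$, we have $u\in M^o\setminus\{0_n\}$. Hence $\bar a\in bd(M)$.

Conversely, assume (c), and choose $u\in M^o\setminus\{0_n\}$ with $\bar a'u=0$. For $x^k:=(b_{t_k})^2u$, both $\alpha(z_{x^k})$ and $p_{t_k}'z_{x^k}$ tend to $0$. Since $p_{t_k}/|b_{t_k}|\to(0_n,-1)$, this vector belongs to $W$. ■

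## 5 Examples and counterexamples

In all the examples $n=1$, $c=-1$, $D=\mathbb R$, and the norms are Euclidean. Write the elements of $U$ as $z=(\cos\varphi,-\sin\varphi)$, $0^\circ\le\varphi\le180^\circ$, and put $v:=(\sin\varphi,\cos\varphi)$. For $z\in U_-$, the sets $G(z,y)$ are the line $\mathbb Rv$ and its two half-lines. Therefore

$$\beta(z)=\max\Big\{\inf_td(p_t,\mathbb R_+v),\ \inf_td(p_t,-\mathbb R_+v)\Big\}.$$

The first two examples contain the constraints $0x\ge1$ and $x\ge0$. These give $\alpha(z)\ge\max\{\sin\varphi,-\cos\varphi\}$. Also, $\gamma(z)=1$ at $\varphi=0^\circ$. Hence

$$\max\{\alpha(z),\gamma(z)\}\ge1/\sqrt2\quad\text{unless }0^\circ<\varphi<90^\circ. \tag{12}$$

For finite $T$, [4, Corollary 1] says that $\pi\in\Pi_{tot}$ exactly when

$$\varrho(\pi):=\max\big\{d(0_{n+1},bd(H)),\ \min\{d(0_n,bd(Z^+)),\ d(0_{n+1},bd(C))\}\big\}$$

vanishes. The first example shows that no constant multiple of $\varrho$ bounds the distance to $\Pi_{tot}$, even for four constraints with coefficients in $[-1,1]$.

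**Example 1** For $0<\eta\le1/2$, consider

$$\pi:\quad\text{Inf }-x\quad\text{s.t.}\quad0x\ge1,\quad x\ge0,\quad0x\ge\eta,\quad\eta x\ge-1.$$

Let $0^\circ<\varphi<90^\circ$. The half-line $-\mathbb R_+v$ lies in the non-positive quadrant, so its distances to the first three coefficient vectors are $1$, $1$ and $\eta$. Its distance to the fourth is at least $(\eta,-1)'z=\eta\cos\varphi+\sin\varphi\ge\eta$. On the other hand, $\beta(z)\le\|(0,\eta)\|=\eta$. Thus $\beta(z)=\eta$, while $\alpha(z)=\sin\varphi$. By (12), Theorem 1 and Corollary 1(ii),

$$\delta(\pi,\Pi_{tot})=\delta(\pi,\Pi_s)=\eta.$$

However, $0_2\in bd(H)$, $0_2\notin C$ and $(\eta^2/(1+\eta),0)\in C$. Hence $\varrho(\pi)\le\eta^2$. Note also that the lower bound (10) equals $0$ here.

The next example shows that no formula for $\delta(\pi,\Pi_{tot})$ can depend only on $c$ and $C$, or on sets built from them, such as $H$, $M$ and $Z^\pm$. The individual vectors $p_t$ must enter, as they do through $\beta$.

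**Example 2** Let $T$ be countably infinite, and consider

$$\pi:\quad\text{Inf }-x\quad\text{s.t.}\quad0x\ge1,\qquad x\ge-k,\ \ k=0,1,2,\dots$$

Every coefficient vector is at distance $1$ from the non-positive quadrant, so $\beta(z)\ge1$ for $0^\circ<\varphi<90^\circ$. At $\varphi=135^\circ$ we have $\alpha(z)=1/\sqrt2$. We also have $\beta(z)\le1/\sqrt2$ there, because $(1,-1)\in\mathbb R_+v$ and $d((0,1),-\mathbb R_+v)=1/\sqrt2$. By (12), $\delta(\pi,\Pi_{tot})=1/\sqrt2$.

Let $\pi_1$ be obtained by adding the constraints $\frac1{k+1}x\ge0$, $k\ge1$, and reindexing by $T$. Since

$$\Big(\frac1{k+1},0\Big)=\frac k{k+1}(0,1)+\frac1{k+1}(1,-k),$$

we have $C_1=C$. Yet $0_2\in bd(H_1)\cap cl(P_1)$, so Corollary 3 gives $\delta(\pi_1,\Pi_{tot})=0$.

The last example shows that $W$ cannot be omitted from Theorem 4(iii).

**Example 3** The following problem appears in [4, Example 3]:

$$\pi:\quad\text{Inf }-x\quad\text{s.t.}\quad0x\ge1,\qquad\tfrac1tx\ge-t\ \ (t=2,4,\dots),\qquad x\ge-t\ \ (t=1,3,\dots).$$

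Here $0_2\in bd(H)$, the set $P$ is closed, and $0_2\notin conv(P)=\widehat C$. Each set $\{p_t\mid|a_ty-b_t|\le\mu\}$ is finite, so Corollary 2 does not apply. Condition (c) of Corollary 3 holds along the even indices, with $\bar a=0\in bd(M)$. Hence $W=\mathbb R_+(0,-1)$ and $0_2=(0,1)+(0,-1)\in\widehat C+W$. The total ill-posedness of $\pi$, which [4] establishes by constructing perturbations, can thus be read from its coefficients.
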